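# On Return Probabilities for Poisson–Delaunay Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the return probability of simple random walk decays on the Poisson–Delaunay graph of hyperbolic space, and of every other nonamenable homogeneous manifold. On graphs of bounded degree, anchored expansion gives the bound $\exp(-cn^{1/3})$ (Virág 2000). Benjamini, Paquette, and Pfeffer (2018) asked whether this bound extends to stationary random graphs, their main example of unbounded degree being the Poisson–Delaunay graph of the hyperbolic plane. We show that, at every intensity, the return probability is $\exp(-\Theta(n^{1/3}\log^{2/3}n))$ in dimension two and $\exp(-\Theta(n^{1/4}\log^{3/4}n))$ in all higher dimensions. Thus the bound holds in the plane and fails from dimension three on. The proof turns the prototype compression argument of Kerem and Weiss (2022) into a sharp estimate on the size of the traps that can hold the walk.

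## 1 Introduction

Since the work of Kesten (1959), isoperimetry has been the main tool for estimating return probabilities of random walks. If every finite set in a graph of bounded degree has a boundary proportional to its size, then the probability $p_n(o,o)$ of returning to the start after $n$ steps decays exponentially. Random graphs rarely meet this condition, because unlikely configurations occur somewhere.

A supercritical Galton–Watson tree that allows single children is the basic example. Within distance $L$ of the root it contains bare paths of length of order $L$. Visiting such a path and coming back has probability $e^{-\Theta(L)}$, and staying in it for $n$ steps has probability $e^{-\Theta(n/L^2)}$. The best choice of $L$ gives $e^{-\Theta(n^{1/3})}$ (see Piau 1998).

These trees still have *anchored expansion*, which requires a large boundary only for connected sets containing the root. Virág (2000) proved that every graph of bounded degree with anchored expansion satisfies
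$$\sup_y p_n(o,y)\le e^{-cn^{1/3}}\qquad\text{for all large }n. \tag{1}$$
Angel, Nachmias, and Ray (2016) found the same exponent for hyperbolic half-planar triangulations, whose degrees are unbounded.

**Poisson–Delaunay graphs.** A standard random discretization of a manifold takes the points of a Poisson process as vertices and joins two of them when their Voronoi cells meet. Its study in the hyperbolic plane $\mathbb H^2$ began with Benjamini and Schramm (2001). Benjamini, Paquette, and Pfeffer (2018) proved anchored expansion in $\mathbb H^2$, measuring a set by the sum of its degrees. Benjamini, Krauz, and Paquette (2021) proved it in $\mathbb H^d$, measuring a set by its cardinality. The walk has positive speed in nonamenable symmetric spaces (Paquette 2018), and its harmonic measure in $\mathbb H^d$ is singular (Sakamoto 2026).

Virág's theorem does not apply to these graphs, since their degrees are unbounded. Benjamini, Paquette, and Pfeffer asked whether (1) extends to stationary random graphs with anchored expansion. To our knowledge, the rate of decay has not been determined for the Poisson–Delaunay graph of any nonamenable space.

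**Main contributions.** We find this rate, up to constant factors in the exponent, for every nonamenable homogeneous manifold and every intensity (Theorem 1). In $\mathbb H^2$ the bound (1) holds and improves by a factor $\log^{2/3}n$ in the exponent. In every dimension $d\ge3$ it fails, and the correct power of $n$ is $1/4$.

The failure in $\mathbb H^d$ answers the general question negatively when sets are measured by cardinality. For the degree-weighted definition, in which the question was posed, we give a separate elementary counterexample in Section D.

Our starting point comes from nearest-neighbor classification. Kerem and Weiss (2022) show that all prototypes whose Voronoi neighbors share their label can be deleted at once without changing the classifier. They then count the survivors with a $\gamma$-net of an envelope of the decision boundary. We run this argument in the opposite direction, to bound the number of survivors from below. A set that traps the walk has few survivors, so this limits the size of traps.

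## 2 Problem setup

Let $(\mathcal X,\rho)$ be a connected Riemannian manifold of dimension $d\ge2$ on which the isometries act transitively. Let $\mu$ be its volume, $B_r(x)$ the open ball, and $v(r)=\mu(B_r(x))$. The *$r$-envelope* of a set $Z$ is $\mathrm{UB}_r(Z)=\bigcup_{x\in Z}B_r(x)$, with $\mathrm{UB}_0(Z)=Z$.

**Definition 1.** The space $\mathcal X$ is *nonamenable* if there is $h>0$ such that, for all bounded Borel sets $Z$ and all $r\ge0$,
$$\mu(\mathrm{UB}_r(Z))\ge e^{hr}\mu(Z). \tag{2}$$

By the coarea formula, this holds whenever the Cheeger constant is positive. Examples include $\mathbb H^d$, all symmetric spaces of noncompact type, and their products with $\mathbb R^k$. For $d=2$ the only example is $\mathbb H^2$, up to scaling. We assume (2) throughout.

A ball of radius $r$ is covered by at most $v(r+\frac12)/v(\frac12)$ unit balls, so $v(r+s)\le v(r+\frac12)v(s+1)/v(\frac12)$. In particular $v(s+2)\le Cv(s+1)$. Together with (2), this gives a constant $H\ge1$ such that
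$$ce^{hr}\le v(r)\le Ce^{Hr},\qquad v(2r+3)\le Cv(r)^2,\qquad r\ge1. \tag{3}$$

**Notation.** The positive constants $c,C$ depend only on $\mathcal X$ and the intensity $\lambda$, and may differ between occurrences. Numbered constants are fixed. We set
$$\kappa=\min\{d,3\},\qquad \psi(n)=n^{\frac1{\kappa+1}}(\log n)^{\frac{\kappa}{\kappa+1}}.$$
The proofs are in the supplementary material.

### 2.1 Delaunay graphs and nets

Fix $o\in\mathcal X$ and $\lambda>0$, and let $\Pi$ be a Poisson process of intensity $\lambda\mu$. The points of $\mathcal P=\Pi\cup\{o\}$ are called *sites*. The cell of a site $x$ is the closed set
$$V_x=\{y:\rho(y,x)=\rho(y,\mathcal P)\}.$$
By the triangle inequality, $V_x$ contains every minimizing geodesic from $x$ to one of its points. Consequently, if $V_x\not\subseteq B_r(x)$, then some ball $B_r(y)$ with $\rho(x,y)=r$ contains no site.

The Poisson–Delaunay graph $G$ joins distinct sites whose cells intersect. It is almost surely locally finite and connected (Lemmas 4 and 5). For $d=2$ it is almost surely planar, since no four sites lie on a circle.

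For $S\subseteq\mathcal P$, let $\partial S$ be the set of sites **in** $S$ that have a neighbor outside $S$. For finitely supported $f:\mathcal P\to\mathbb R$, let
$$\mathcal E(f)=\sum_{\{x,y\}\in E(G)}(f(x)-f(y))^2 .$$
We write $\mathbb P,\mathbb E$ for probability and expectation over $\Pi$. Given $G$, we write $\mathbf P$ for the law of simple random walk $(W_j)$ started at $o$, and $p_n(x,y)$ for its transition probabilities. Let $\tau_L$ be its exit time from $B_L(o)$.

We also use a deterministic $\gamma$-net of $\mathcal X$, that is, a maximal $\gamma$-separated set, chosen to contain $o$. Its points are called *centers*. Their Voronoi cells, with ties broken, form a partition into *tiles* $T_a$ satisfying
$$B_{\gamma/2}(a)\subseteq T_a\subseteq B_\gamma(a).$$
Write $T_A=\bigcup_{a\in A}T_a$. A center is *empty* if its tile contains no site. Centers are empty independently, each with probability at most $q=e^{-\lambda v(\gamma/2)}$. A ball of radius $16\gamma$ contains at most $\Delta=v(17\gamma)/v(\gamma/2)$ centers. By (3), we can fix $\gamma\ge2$ so large that
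$$q\le(100\Delta)^{-12}. \tag{4}$$

## 3 Return probabilities

**Theorem 1.** *Let $\mathcal X$ be a nonamenable homogeneous manifold and let $\lambda>0$. There are deterministic constants $c,C>0$ such that the following hold.*

*(a) Almost surely, for all large $n$,*
$$p_{2n}(o,o)\ge e^{-C\psi(n)}\qquad\text{and}\qquad \sup_y p_n(o,y)\le e^{-c\psi(n)}.$$

*(b) For all large $n$, we have $e^{-C\psi(n)}\le\mathbb E\,p_{2n}(o,o)\le e^{-c\psi(n)}$.*

*(c) Almost surely,*
$$\mathbf P\Big(c\psi(n)\le\max_{j\le2n}\rho(o,W_j)\le C\psi(n)\ \Big|\ W_{2n}=o\Big)\to1 .$$

Explicitly, almost surely,
$$-\log p_{2n}(o,o)\asymp\begin{cases}n^{1/3}(\log n)^{2/3},&d=2,\\ n^{1/4}(\log n)^{3/4},&d\ge3.\end{cases}$$
Part (c) says that a walk conditioned to return travels a distance of the same order.

## 4 Compression and traps

Label the sites of a finite set $S$ by 1 and all other sites by 0. The compression scheme of Kerem and Weiss (2022, Theorem 2) keeps only $\partial S$ from the class $S$. Their proof rests on a chain property: if sites are ordered by distance from a query point, each site after the first has a Voronoi neighbor earlier in the order. In Euclidean space, the deletion rule goes back to Toussaint, Bhattacharya, and Poulsen (1984), and versions of the chain property to Dickerson, Drysdale, and Sack (1992).

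The chain property holds in $\mathcal X$ as well (Lemma 5). It implies that a ball meeting $S$ and avoiding $\partial S$ contains only sites of $S$. So if $\partial S$ is small, most of a wide envelope of $S$ contains no other sites. By (2), either this envelope is unusually sparse or $S$ is packed into an unusually small volume. Estimating both events on the net shows that every connected set of sites $S\subseteq B_L(o)$ satisfies
$$\frac{|\partial S|}{|S|}\ge\exp\Big(-C_1\Big(1+\frac L{|S|}\Big)\Big), \tag{5}$$
except on an event of probability exponentially small in $L$ (Lemma 6).

In $\mathbb H^d$, the range $|S|\ge L$ corresponds to the theorem of Benjamini, Krauz, and Paquette (2021). Like them and Chen and Peres (2004), we take a union bound over connected sets. The return probability, however, is governed by the range $|S|\ll L$. There (5) shows that a set with bounded boundary has $O(L/\log L)$ sites. This leads to the first of the following two estimates.

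**Theorem 2.** *For every integer $L\ge C$, with probability at least $1-Ce^{-cL}$, the following hold for all $n$:*
$$\mathbf P(W_n=o,\ \tau_L>n)\le\exp\Big(-cn\Big(\frac{\log L}L\Big)^{\kappa}\Big), \tag{6}$$
$$\mathbf P(W_n=o,\ \tau_L\le n)\le e^{-cL}. \tag{7}$$

For (7) we follow Virág's strategy of counting visits to an expanding part of the graph. The chain property lets us identify such a part from local point counts.

### 4.1 Traps attaining the bound

Sites enclosed by a few suitably placed sites have no neighbors outside the enclosure. Nesting $N$ enclosures of bounded size creates a corridor of resistance of order $N$, which the walk takes about $N^2$ steps to leave.

For $d\ge3$ we can also place $2N$ sites on two skew segments inside the innermost enclosure. This classical configuration has $N^2$ Delaunay edges (see Erickson 2003). The trap then behaves like the lollipop graph of Brightwell and Winkler (1990), with escape time of order $N^3$.

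Either trap has probability at least $N^{-CN}$ at a given location. So one with $N\asymp L/\log L$ appears within distance $L$ of $o$.

**Theorem 3.** *For every integer $L\ge C$, with probability at least $1-C/L$, all $n\ge CL$ satisfy*
$$p_{2n}(o,o)\ge\exp\Big(-CL-Cn\Big(\frac{\log L}L\Big)^{\kappa}\Big).$$

In both theorems the two terms balance at $L\asymp\psi(n)$.

## 5 Conclusion

We determined the order of $\log p_{2n}(o,o)$, both almost surely and after averaging $p_{2n}(o,o)$, for Poisson–Delaunay graphs of nonamenable homogeneous manifolds. We do not know whether $\psi(n)^{-1}\log p_{2n}(o,o)$ converges, or how the best constants depend on $\lambda$. It would also be interesting to find the rate for repulsive point processes, in which crowded traps are much less likely.

# Supplementary Material

Section A derives Theorem 1 from Theorems 2 and 3, which are proved in Sections B and C. Each lemma is proved at the end of the section in which it is stated. Throughout, $L$ is a sufficiently large integer.

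## A. Proof of Theorem 1

**Lemma 4.** *With probability at least $1-Ce^{-L}$, every site $x\in B_L(o)$ has $\deg x\le CL^2$, and its cell and its neighbors lie within distance $C\log L$ of $x$.*

By the Borel–Cantelli lemma, almost surely the conclusions of Theorem 2 and Lemma 4 hold for all large $L$. Likewise, the conclusion of Theorem 3 holds for all large powers of two. Note that $n(\log L/L)^\kappa\asymp\psi(n)$ when $L\asymp\psi(n)$.

Apply Theorem 3 with a power of two $L\in[\psi(n),2\psi(n))$. This gives the lower bound in (a). It also gives the lower bound in (b), because the event in that theorem has probability at least $1/2$.

Adding (6) and (7) with $L=\lceil\psi(n)\rceil$ gives $p_n(o,o)\le e^{-c\psi(n)}$. The exceptional event has probability at most $Ce^{-c\psi(n)}$, which proves the upper bound in (b).

By Lemma 4 with $L=n^2$, for large $n$ every site reachable in $n$ steps lies in $B_{n^2}(o)$ and has degree at most $Cn^4$. For such a site $y$, reversibility gives
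$$p_{2n}(o,o)\ge p_n(o,y)p_n(y,o)=p_n(o,y)^2\,\frac{\deg o}{\deg y}.$$
This completes (a).

Finally, apply (7) with $L=\lceil K\psi(n)\rceil$ and (6) with $L=\lceil\psi(n)/K\rceil$, both at time $2n$. For large $n$ the bounds are at most $e^{-cK\psi(n)}$ and $e^{-cK^\kappa\psi(n)}$, with $c$ independent of $K$. For a large constant $K$, both are $o(p_{2n}(o,o))$ by (a). This proves (c). ∎

### A.1 Proof of Lemma 4

Take a $1$-net of $B_{3L}(o)$. It has at most $e^{CL}$ points. For a large constant $K$, define $r$ by $\lambda v(r)=KL$. By (3), $1\le r\le C\log L$ and $v(2r+3)\le CL^2$.

For a net point $u$, the ball $B_r(u)$ contains no site with probability at most $e^{-KL}$. By the exponential Markov inequality, $B_{2r+3}(u)$ contains more than $2\lambda v(2r+3)+KL$ points of $\Pi$ with probability at most $e^{-KL}$. So, with probability at least $1-Ce^{-L}$, neither event occurs at any net point.

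Then every ball of radius $r+1$ centered in $B_{3L}(o)$ contains a site. Hence $V_x\subseteq B_{r+1}(x)$ for every site $x\in B_L(o)$. The neighbors of $x$ lie in $B_{2r+2}(x)$, which is contained in some $B_{2r+3}(u)$. ∎

## B. Proof of Theorem 2

We use three lemmas. The first is the chain property.

**Lemma 5.** *The sites in any ball induce a connected subgraph of $G$.*

**Lemma 6.** *With probability at least $1-Ce^{-L}$, every nonempty connected set of sites $S\subseteq B_L(o)$ satisfies (5).*

**Lemma 7.** *There are a constant $\theta\in(0,1)$ and a random set of sites $\Lambda$ with the following properties.*

*(i) Every finitely supported $f$ satisfies $\theta\sum_{x\in\Lambda}\deg(x)f(x)^2\le\mathcal E(f)$.*

*(ii) With probability at least $1-Ce^{-cL}$, every path from $o$ that leaves $B_L(o)$ contains at least $cL$ distinct sites of $\Lambda\setminus\{o\}$.*

**Proof of (6).** Work on the events of Lemmas 4 and 6. Set
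$$N=\lceil10C_1L/\log L\rceil,\qquad \varphi=e^{-C_1}L^{-1/10}.$$
By (5), a connected set $S\subseteq B_L(o)$ with more than $N$ sites has $|\partial S|\ge\varphi|S|$. We claim that every $f$ supported in $B_L(o)$ satisfies
$$\sum_x\deg(x)f(x)^2\le CN^\kappa\,\mathcal E(f). \tag{8}$$
The transition matrix of the walk killed at $\tau_L$ has nonnegative entries and is self-adjoint for the degree weights. So (8) bounds its spectral radius by $1-c/N^\kappa$, which gives (6).

To prove (8), we may assume $f\ge0$. For $t\ge0$, let $S_t$ be the union of those components of $\{f>t\}$ that have more than $N$ sites. These sets decrease with $t$. Put
$$g(x)=\int_0^\infty\mathbb I_{\{x\in S_t\}}\,dt,\qquad u=f-g\ge0,$$
so that $\{g>t\}=S_t$.

Let $x,y$ be adjacent with $f(x)\ge f(y)$. For $t<f(y)$ they belong to the same component of $\{f>t\}$. Therefore
$$g(x)-g(y)=\int_{f(y)}^{f(x)}\mathbb I_{\{x\in S_t\}}\,dt\in[0,f(x)-f(y)]. \tag{9}$$
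It follows that $\mathcal E(g)\le\mathcal E(f)$ and $\mathcal E(u)\le\mathcal E(f)$. So it suffices to prove (8) for $u$ and $g$ separately.

*Small components.* If $u(y)>0$ in (9), then $x,y\notin S_t$ for some $t<f(y)$, and so $g(x)=g(y)$. Thus $g$ has a constant value $t_0$ on each component $J$ of $\{u>0\}$. Since $J$ is a connected subset of $\{f>t_0\}\setminus S_{t_0}$, we have $|J|\le N$.

Let $\mathcal E_J$ be the contribution to $\mathcal E(u)$ of the edges touching $J$. Every site of $J$ is joined to a zero of $u$ by at most $|J|$ such edges. By Cauchy–Schwarz, $\max_Ju^2\le N\mathcal E_J$.

The number $e(J)$ of edges inside $J$ is at most $N^2/2$. When $d=2$ it is at most $3N$, by planarity. Separating the edges leaving $J$ from those inside it,
$$\sum_{x\in J}\deg(x)u(x)^2\le\mathcal E_J+2e(J)N\mathcal E_J\le7N^\kappa\mathcal E_J .$$
Summing over $J$ proves (8) for $u$.

*Large components.* Inner boundaries add over components, so $|\partial S_t|\ge\varphi|S_t|$. Let $x^-$ minimize $g$ over $x$ and its neighbors, and let $\|\cdot\|$ be the unweighted $\ell^2$ norm. Then
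$$\varphi\|g\|^2\le\int_0^\infty2t\,|\partial S_t|\,dt=\sum_x\big(g(x)^2-g(x^-)^2\big)\le2\|g\|\,\mathcal E(g)^{1/2}.$$
Hence $\|g\|^2\le CL^{1/5}\mathcal E(g)$.

For $d\ge3$, Lemma 4 now gives
$$\sum_x\deg(x)g(x)^2\le CL^{11/5}\mathcal E(g)\le CN^3\mathcal E(g).$$
For $d=2$, use $a^2+b^2\le2(a-b)^2+3\min\{a,b\}^2$ on each edge. With planarity, this gives
$$\sum_x\deg(x)g(x)^2\le2\mathcal E(g)+3\int_0^\infty2t\,e(S_t)\,dt\le2\mathcal E(g)+9\|g\|^2\le CN^2\mathcal E(g).$$
This proves (8).

**Proof of (7).** Put $w(x)=1-\theta\,\mathbb I_{\{x\in\Lambda\}}$. By Lemma 7(i), every finitely supported $f$ satisfies
$$\sum_x\sum_{y\sim x}f(x)f(y)=\sum_x\deg(x)f(x)^2-\mathcal E(f)\le\sum_xw(x)\deg(x)f(x)^2 .$$
So the symmetric matrix with nonnegative entries
$$K(x,y)=\frac{\mathbb I_{\{x\sim y\}}}{\sqrt{w(x)\deg(x)\,w(y)\deg(y)}}$$
has operator norm at most $1$. Expanding its $n$th power over closed paths gives
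$$1\ge K^n(o,o)=\mathbf E\Big[\mathbb I_{\{W_n=o\}}\prod_{j=1}^nw(W_j)^{-1}\Big].$$
On the event of Lemma 7(ii), the product is at least $(1-\theta)^{-cL}$ whenever $\tau_L\le n$. This gives (7). ∎

### B.1 Proof of Lemma 5

Let $z$ be the center of the ball, and let $x$ be a site with $z\notin V_x$. Follow a minimizing geodesic from $x$ to $z$, and let $y$ be its last point in $V_x$.

Only finitely many cells meet the geodesic. So some cell $V_{x'}$ contains points $y_k\to y$ that lie after $y$ on it. Then $y\in V_x\cap V_{x'}$, so $x'$ is a neighbor of $x$. Since $y_k\notin V_x$,
$$\rho(x',z)\le\rho(x',y_k)+\rho(y_k,z)<\rho(x,y_k)+\rho(y_k,z)=\rho(x,z).$$
Iterating joins every site in the ball, within the ball, to a site whose cell contains $z$. All such sites are mutually adjacent. ∎

### B.2 Proof of Lemma 6

Link two centers when their distance is at most $2\gamma$. An *$m$-cluster* is a set of $m$ centers that contains $o$ and is connected by links. A graph of maximum degree at most $\Delta$ has at most $(e\Delta)^m$ connected $m$-sets through a given vertex, so there are at most this many $m$-clusters.

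With probability at least $1-Ce^{-L}$, the following two statements hold for every $m\ge L$.

1. At most half of the centers of any $m$-cluster are empty.
2. If $A$ is a subset of an $m$-cluster, $r\in\{0,\dots,m\}$, $Z=\mathrm{UB}_r(T_A)$, and $t\in\{-1,0,\dots,m\}$, then
$$t\,|\mathcal P\cap Z|\le\lambda(e^t-1)\mu(Z)+Cm. \tag{10}$$

Indeed, for a given $m$, the first fails with probability at most $(2e\Delta)^mq^{m/2}\le e^{-m}$, by (4). For the second, the variable $\exp(t|\Pi\cap Z|-\lambda(e^t-1)\mu(Z))$ has mean one. Apply Markov's inequality and a union bound over the at most $(m+2)^2(2e\Delta)^m$ choices. The extra site $o$ adds at most $m$ to the left side of (10).

Assume both statements, and assume that all cells are bounded, which holds almost surely by Lemma 4. Fix $S$.

*Placing $S$ in a cluster.* Take the union of the cells of $S$ and a minimizing geodesic from $o$ to a site of $S$. This set is bounded and connected, so the centers whose tiles meet it form a cluster.

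At most $CL$ tiles meet the geodesic. If a tile contains a site and meets $V_x$, its center is within $3\gamma$ of $x$. So the cluster has at most $C(|S|+L)$ nonempty centers. By the first statement, its total size is also at most $C(|S|+L)$. Enlarge it to an $m$-cluster with
$$|S|+L\le m\le C(|S|+L).$$

*Bounding the volume occupied by $S$.* Let $A$ be the set of centers whose tiles contain a site of $S$. Let $b=|\partial S|$, so that $1\le b\le m$, and set
$$r=\Big\lfloor\frac{\log(m/b)}{h+H}\Big\rfloor .$$
Let $A_0$ consist of those $a\in A$ for which $B_{r+\gamma}(a)$ avoids $\partial S$. Such a ball meets $S$, so by Lemma 5 all its sites belong to $S$.

Hence $Z=\mathrm{UB}_r(T_{A_0})$ contains at most $m$ sites. Taking $t=-1$ in (10) gives $\mu(Z)\le Cm$. By (2),
$$\mu(T_{A_0})\le Cme^{-hr}.$$
The remaining tiles of $A$ lie within $r+2\gamma$ of $\partial S$. Their total volume is at most $Cbe^{Hr}\le Cme^{-hr}$. Thus $\mu(T_A)\le Cme^{-hr}$.

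Finally, apply (10) with $Z=T_A$ and $t=\lfloor hr\rfloor$. This gives $t|S|\le Cm$, and therefore
$$\log\frac{|S|}b\le\log\frac mb\le C(t+1)\le\frac{Cm}{|S|}\le C_1\Big(1+\frac L{|S|}\Big).\qquad∎$$

### B.3 Proof of Lemma 7

We first find a branching structure in the net, in the spirit of Benjamini and Schramm (1997). Tile volumes lie between two positive constants. So by (2) there is a constant $R_0$ such that every finite set $A$ of centers has at least $3|A|$ centers within distance $R_0$.

Hall's marriage theorem for locally finite graphs now assigns to each center three *children* within distance $R_0$, with distinct centers receiving disjoint triples. A center may be its own child. The assignment is deterministic.

Put $R=R_0+7\gamma$. Call a center $a$ *crowded* if $B_R(a)$ contains more than $M$ sites. Among any $k$ centers, a fixed positive fraction have disjoint $R$-balls. So we can choose the constant $M$ such that any $k$ given centers are all crowded with probability at most $q^k$.

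Call a center *bad* if it is empty or crowded. If $k$ centers are all bad, they split into an empty part and a crowded part, one of which has size at least $k/2$. So $k$ given centers are all bad with probability at most $(2\sqrt q)^k$.

Remove all bad centers. Then, in rounds $1,2,\dots$, remove each center that has at least two children already removed. Let $O$ be the set of centers that are never removed. We claim that every finite nonempty set $A$ of centers satisfies
$$\mathbb P(A\cap O=\emptyset)\le(12q^{1/4})^{|A|}. \tag{11}$$

To see this, suppose all of $A$ is removed, and explore from $A$ in a fixed order, processing each center once. At each center, either record that it is bad, or record two children that were removed earlier and add them to the exploration. Removal rounds decrease along the exploration, so it ends after processing some finite number $k\ge|A|$ of centers.

There are at most $4^k$ records of length $k$. The recorded pairs of children are disjoint, so at least $k/2$ of the processed centers are recorded as bad. The probability in (11) is therefore at most $\sum_{k\ge|A|}4^k(2\sqrt q)^{k/2}$, which proves the claim.

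Call a center $a$ *safe* if $a\in O$ and $B_{6\gamma}(a)$ contains no empty center. Define
$$\Lambda=\mathcal P\cap\bigcup_{a\text{ safe}}B_{3\gamma}(a).$$

**Proof of (i).** Let $a$ be safe and let $x\in B_{3\gamma}(a)$ be a site. Then $V_x\subseteq B_{2\gamma}(x)$. Otherwise some ball $B_{2\gamma}(y)$ with $\rho(x,y)=2\gamma$ would contain no site, and the tile containing $y$ would have an empty center in $B_{6\gamma}(a)$. The neighbors of $x$ thus lie in $B_{7\gamma}(a)$, so $\deg x\le M$.

For $a\in O$, let $F(a)$ be the maximum of $|f|$ over the nonempty set $\mathcal P\cap B_{3\gamma}(a)$. Then
$$\sum_{x\in\Lambda}\deg(x)f(x)^2\le M^2\sum_{a\in O}F(a)^2 .$$

Each $a\in O$ has two children $b_1(a),b_2(a)\in O$, and all these children are distinct. So the vector $(F(a))_{a\in O,\,j\le2}$ has norm $\sqrt2\|F\|$, while $(F(b_j(a)))_{a\in O,\,j\le2}$ has norm at most $\|F\|$. Hence
$$(\sqrt2-1)^2\sum_{a\in O}F(a)^2\le\sum_{a\in O}\sum_{j=1}^2\big(F(a)-F(b_j(a))\big)^2 .$$

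The sites attaining $F(a)$ and $F(b_j(a))$ both lie in $B_R(a)$. By Lemma 5 they are joined inside that ball by a simple path of at most $M$ edges. So each term on the right is at most $M$ times the contribution to $\mathcal E(f)$ of the edges inside $B_R(a)$. Each edge lies in a bounded number of these balls. This proves (i).

**Proof of (ii).** Take a path in $G$ from $o$ to a site outside $B_L(o)$. Joining consecutive sites through a common point of their cells gives a curve $\sigma$ inside the cells of the path.

Let $m=\lfloor L/(15\gamma)\rfloor$ and $y_0=o$. For $i<m$, let $y_{i+1}$ be the last point of $\sigma$ at distance at most $14\gamma$ from $\{y_0,\dots,y_i\}$. Consecutive points are then exactly $14\gamma$ apart, and all pairs are at least $14\gamma$ apart.

Let $a_i$ be the center of the tile containing $y_i$. These centers are pairwise more than $12\gamma$ apart, and consecutive ones are less than $16\gamma$ apart. There are at most $\Delta^m$ sequences with these properties.

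For a fixed such sequence, the events that $B_{6\gamma}(a_i)$ contains an empty center are independent. Each has probability at most $\Delta q$. By (11) and (4), the probability that some sequence has fewer than $m/3$ safe centers among $a_1,\dots,a_m$ is at most
$$\Delta^m2^m\big[(12q^{1/4})^{m/3}+(\Delta q)^{m/3}\big]\le e^{-m}.$$

If $a_i$ is safe, its tile contains a site. So a site of the path whose cell contains $y_i$ lies in $B_{3\gamma}(a_i)$, and hence in $\Lambda$. These balls are disjoint and avoid $o$. This proves (ii). ∎

## C. Proof of Theorem 3

Let $N$ be large. We first describe a model configuration in $\mathbb R^d$. For $j=0,\dots,N$, its $j$th *shell* consists of the $2d$ points $\pm(1+j/N)e_i$, which have *level* $j$. If $d\ge3$, we add the *core* points
$$\alpha_i=\tfrac1{10}\big(\tfrac iNe_1+e_3\big),\qquad \beta_i=\tfrac1{10}\big(\tfrac iNe_2-e_3\big),\qquad 1\le i\le N,$$
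which have level $0$.

Let $\varepsilon=N^{-3}$. For $z\notin B_3(o)$, fix an orthonormal frame at $z$ and put $\Phi(y)=\exp_z(\varepsilon y)$. Say that $z$ *carries a trap* if $B_{\varepsilon^2}(\Phi(s))$ contains exactly one site for each model point $s$, and $B_1(z)$ contains no other site.

There are at most $CN$ of these small balls. They are disjoint, and each has volume at least $N^{-C}$. So $z$ carries a trap with a probability $\pi_N\ge N^{-CN}$ that does not depend on $z$.

Each site $x$ of the trap inherits a level $\ell(x)$. Let $Q$ be the set of trap sites of level at most $N-2$.

**Lemma 8.** *Suppose that $N$ is large and $z$ carries a trap. Every neighbor $x'$ of a site $x\in Q$ is a trap site with $|\ell(x)-\ell(x')|\le2$. If $d\ge3$, the sites corresponding to $\alpha_i$ and $\beta_j$ are adjacent for all $i,j$.*

**Lemma 9.** *For each $z\in B_L(o)\setminus B_3(o)$ there is a random variable $Y_z$, determined by $\Pi\setminus B_1(z)$, with $\mathbb P(Y_z>C_2L)\le C/L$ and the following property. If $z$ carries a trap, there is a connected set of sites $S\supseteq Q\cup\{o\}$ with $\sum_{x\in S\setminus Q}\deg x\le Y_z$.*

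**Finding a trap.** Take $N=\lfloor c_1L/\log L\rfloor$, with $c_1$ so small that $\pi_N\ge e^{-hL/2}$. By (3), we can choose at least $ce^{hL}$ points of $B_L(o)\setminus B_3(o)$ whose unit balls are disjoint.

The number of these points that carry a trap is binomial with mean $\nu\ge ce^{hL/2}$. By Chebyshev's inequality it exceeds $\nu/2$ with probability at least $1-4/\nu$.

The variable $Y_z$ is independent of the event that $z$ carries a trap. So the expected number of traps with $Y_z>C_2L$ is at most $C\nu/L$. By Markov's inequality, with probability at least $1-C/L$ some $z$ carries a trap and has $Y_z\le C_2L$. Fix such a $z$.

**Staying in the trap.** Let $f(x)=\max\{N-2-\ell(x),0\}$ on trap sites, and $f=0$ elsewhere. By Lemma 8, $f$ changes across at most $CN$ edges, and by at most $2$ across each. So $\mathcal E(f)\le CN$.

The shells contribute at least $cN^3$ to $\sum_x\deg(x)f(x)^2$. For $d\ge3$, the core contributes at least $cN^4$. Thus the walk killed outside $Q$ has an eigenvalue of at least $1-C/N^\kappa$. Taking the trace of the $2t$th power of its transition matrix, we find for every $t\ge0$ a site $x_t\in Q$ with
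$$p_{2t}(x_t,x_t)\ge|Q|^{-1}e^{-Ct/N^\kappa}. \tag{12}$$

**Reaching the trap.** The set $Q$ has at most $CN$ sites, each of degree at most $CN$. So the set $S$ of Lemma 9 satisfies
$$|S|\le CL,\qquad \prod_{x\in S}\deg x\le e^{C_2L}(CN)^{CN}\le e^{CL}.$$
Given $n\ge CL$, join $o$ to $x_n$ by a simple path in $S$, of length $k\le n$. The walk follows this path, in either direction, with probability at least $e^{-CL}$. Even-time return probabilities of a reversible chain are nonincreasing, so (12) gives
$$p_{2n}(o,o)\ge e^{-CL}\,p_{2n-2k}(x_n,x_n)\ge e^{-CL}\,p_{2n}(x_n,x_n)\ge\exp(-CL-Cn/N^\kappa).\qquad∎$$

### C.1 Proof of Lemma 8

Let $D=[-2,2]^d$. For large $N$, the map $\Phi$ is a diffeomorphism on a neighborhood of $D$, and
$$\rho(\Phi(y),\Phi(y'))=\varepsilon|y-y'|(1+O(\varepsilon^2))\qquad(y,y'\in D).$$
If the site $x$ corresponds to the model point $s$, it follows that $\varepsilon^{-2}\rho(\Phi(y),x)^2=|y-s|^2+O(N^{-3})$.

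So for $y\in D$, every nearest site of $\Phi(y)$ is a trap site, and its model point $s$ satisfies
$$|y-s|^2\le\min_{s'}|y-s'|^2+\frac1{1000N^2}. \tag{13}$$

*Levels.* Let $t=\|y\|_\infty$ and $\bar t=\max\{t,1\}$. We claim that (13) implies
$$|\ell(s)-N(\bar t-1)|\le1. \tag{14}$$
The minimum of $|y-s|^2$ over the $j$th shell is $|y|^2-t^2+(1+j/N-t)^2$. Comparing with the best $j$ gives (14) for shell points.

A core point $s$ has $|y-s|^2\ge|y|^2-\frac25t$. If $t\ge1$, shell $0$ achieves $|y|^2+1-2t\le|y|^2-t$. So a core point satisfies (13) only when $t<1$, and then (14) holds.

On the boundary of $D$, (14) forces $\ell(s)\ge N-1$. The cell of a site in $Q$ is connected, meets the interior of $\Phi(D)$, and avoids its boundary. It therefore lies in $\Phi(D)$. Applying (14) at a common point of two cells proves the first assertion.

*Core edges.* Consider the segment
$$y=\tfrac1{10}\big(\tfrac iNe_1+\tfrac jNe_2+\zeta e_3\big),\qquad -1\le\zeta\le1.$$
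Replacing $\alpha_i$ by another $\alpha_{i'}$, or $\beta_j$ by another $\beta_{j'}$, increases the squared distance from $y$ by at least $1/(100N^2)$. Every shell point is at distance at least $9/10$ from $y$, whereas $|y-\alpha_i|^2\le1/20$.

Thus only $\alpha_i$ and $\beta_j$ can satisfy (13). At $\zeta=1$ only $\alpha_i$ does, and at $\zeta=-1$ only $\beta_j$ does. The image of the segment is connected, is covered by the two corresponding closed cells, and meets both. So these cells intersect. ∎

### C.2 Proof of Lemma 9

Fix a minimizing geodesic $\sigma$ from $o$ to $z$. Take points $y_0=o,\dots,y_k=z$ along it, with $k\le L$ and consecutive distances in $[\frac12,1]$. Put $\Pi'=\Pi\setminus B_1(z)$.

Let $r_i$ be the least integer $r\ge1$ such that every ball of radius $r$ centered in $B_{3r}(y_i)$ meets $\Pi'$. Define
$$K_i=\big(8d+1+|\Pi'\cap B_{4r_i}(y_i)|\big)^2,\qquad Y_z=\sum_{i=0}^kK_i .$$

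*Degrees.* Suppose that $z$ carries a trap. Let $S$ consist of the trap sites and the sites whose cells meet $\sigma$. The first set is connected by Lemma 5, and the second because $\sigma$ is connected. They share a nearest site of $z$. So $S$ is connected and contains $o$.

The cell of each $x\in S\setminus Q$ meets some $B_1(y_i)$. For this $i$, the definition of $r_i$ gives $\rho(x,y_i)<r_i+1$, and then $V_x\subseteq B_{r_i}(x)$. So $x$ and all its neighbors lie in $B_{4r_i}(y_i)$.

By Lemma 8, each of these sites is $o$, a point of $\Pi'$, or one of the $8d$ trap sites of level at least $N-3$. Hence the degrees of the sites assigned to the index $i$ sum to at most $K_i$.

*Concentration.* A union bound over a $1$-net of $B_{3r}(y_i)$ gives
$$\mathbb P(r_i>r)\le Ce^{Cr}\exp\big(-\lambda(v(r-1)-v(1))\big).$$
By (3) this decays doubly exponentially in $r$, while each fixed moment of $|\Pi\cap B_{4r}(y_i)|$ grows at most exponentially. Summing over the values of $r_i$ and using Cauchy–Schwarz, we obtain
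$$\mathbb E K_i^2\le C,\qquad \mathbb E\big[K_i^2\,\mathbb I_{\{r_i>r\}}\big]\le Ce^{-r}.$$

The variable $K_i\mathbb I_{\{r_i\le r\}}$ depends only on $\Pi\cap B_{4r}(y_i)$. For $r=\lfloor|i-j|/16\rfloor$, the balls for the indices $i$ and $j$ are disjoint. Hence $|\mathrm{Cov}(K_i,K_j)|\le Ce^{-c|i-j|}$.

The mean and the variance of $Y_z$ are therefore at most $CL$, and Chebyshev's inequality completes the proof. ∎

## D. Failure of (1) for general stationary graphs

Benjamini, Paquette, and Pfeffer (2018) define anchored expansion by requiring that the number of edges leaving a large connected set containing the root be at least a constant times its degree sum. A rooted random graph is *stationary* if moving the root by one step of the walk preserves its law. The following example has both properties and violates (1).

Let $T$ be the unimodular Galton–Watson tree whose offspring law is proportional to $j^{-10}$ on $j\ge2$, and let $o$ be its root. Attach to each vertex $x$ a pendant path of $\deg_T(x)$ edges.

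Bias the law by $1+\deg_T(o)$, and move the root to a uniform vertex of the path at $o$, including $o$ itself. This gives a unimodular graph of finite mean degree (Aldous and Lyons 2007). A further bias by the degree of the root makes it stationary (Benjamini and Curien 2012). These biases do not change almost sure properties. Both anchored expansion and (1) are independent of the root, so we may work at $o$.

A finite connected set containing $o$ meets $T$ in a subtree $A$. Put $s=\sum_{x\in A}\deg_T(x)\ge3|A|$. The set has degree sum at most $3s$, and at least $s-2|A|\ge s/3$ edges leave it. So the graph has anchored expansion.

Generation $k$ of $T$ has at least $2^k$ vertices. Independently, each has at least $2^{k/10}$ children with probability at least $c2^{-9k/10}$. So almost surely such a vertex exists for all large $k$. The mean offspring is finite, so almost surely, for all large $k$, all degrees up to generation $k$ are at most $e^{Ck}$.

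Taking $k=\lceil10\log_2(2n)\rceil$ gives a pendant path of length at least $2n$ attached at generation $k$. The walk can go directly to the first vertex of this path, and later come directly back, with total probability at least $e^{-Ck^2}$. By the ballot theorem, it spends the remaining $2n-2k-2$ steps in the path and ends at that first vertex with probability at least $cn^{-3/2}$. Hence, almost surely,
$$p_{2n}(o,o)\ge e^{-C\log^2n}\qquad\text{for all large }n,$$
which is incompatible with (1).
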